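\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{dfn}{Definition}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{prp}[dfn]{Proposition}
\newtheorem{cor}[dfn]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Inf}{\mathrm{Inf}}

\title{A sharp sensitivity threshold for almost-stable matchings in random instances of the\\ Hospitals / Residents problem with Couples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
An instance of the Hospitals / Residents problem with Couples ({\sc hrc}) may have no stable matching, but experiments on random instances find matchings with very few blocking pairs. We study such matchings in large markets where couples form a fixed share of the residents. Our instances have $n$ hospitals of bounded capacity, $\Theta(n)$ residents with random lists of bounded length, and independent uniformly random hospital rankings. With high probability some matching has $o(n)$ blocking pairs. We show that an explicit number $\lambda$ separates two regimes. If $\lambda\le1$, then for each $\varepsilon>0$ a linear-time algorithm leaves at most $\varepsilon n$ blocking pairs with high probability, and redrawing one random application changes its output for $O(1)$ residents on average. If $\lambda>1$, then for some $\varepsilon>0$ \emph{every} algorithm that meets this bound with probability bounded away from zero reassigns $\Omega(n)$ residents on average when one random application is redrawn. This holds whatever the running time. It rules out distributed algorithms with $o(\log n)$ rounds and normalised polynomials of degree $o(n)$, though not all polynomial-time algorithms. Any fixed positive share of couples gives $\lambda>1$ if there are as many posts as residents, couples list disjoint pairs of hospitals, and lists are long enough.
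\end{abstract}

\section{Introduction}

\noindent\textbf{The Hospitals / Residents problem with Couples.}
Clearinghouses for junior doctors assign residents to hospitals on the basis of ranked lists. If all residents apply alone, a stable assignment exists and can be found in linear time \cite{GS}. The \emph{Hospitals / Residents problem with Couples} ({\sc hrc}) also lets two residents apply together.

An instance consists of \emph{hospitals} and \emph{applicants}. An applicant is a single resident or a couple, and has a strictly ordered list of \emph{entries}. An entry of a single resident is a hospital, and an entry of a couple names one hospital for each member. A hospital $h$ has a capacity $q_h\ge1$ and strictly ranks the residents who apply to it. A \emph{matching} gives each applicant at most one of its entries and gives each $h$ at most $q_h$ residents. In this paper the two members of a couple never apply to the same hospital. The usual definitions of stability, including that of McDermid and Manlove \cite{MM}, then reduce to the following.

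\begin{dfn}
A hospital $h$ is \emph{open} to a resident $r$ in a matching $M$ if $h$ ranks fewer than $q_h$ of its assignees above $r$. An applicant and one of its entries form a \emph{blocking pair} if the applicant is unassigned or prefers that entry to its assignment, and each hospital in the entry is open to the resident concerned. The set of blocking pairs is $bp(M)$, and $M$ is \emph{stable} if $bp(M)=\emptyset$. In an instance with $n$ hospitals, $M$ is \emph{$\varepsilon$-stable} if $|bp(M)|\le\varepsilon n$.
\end{dfn}

\noindent\textbf{Most-stable matchings.}
With couples there may be no stable matching \cite{Roth}, and existence is NP-complete to decide \cite{Ronn}. Manlove, McBride and Trimble \cite{MMT} studied {\sc min bp hrc}, which asks for a \emph{most-stable} matching, one that minimises $|bp(M)|$. This problem is very hard to approximate in the worst case \cite{BMM,CMMT}. Yet when they solved 28,000 random instances with up to 150 residents by integer and constraint programming, the optimum never exceeded 2. They asked whether larger instances behave in the same way, and how the computation could be scaled up.

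\medskip
\noindent\textbf{Existing results for large markets.}
Kojima, Pathak and Roth \cite{KPR} showed that a large random market is very likely to have a stable matching when the number of couples is $O(n^{1/2-a})$ for some $a>0$. Ashlagi, Braverman and Hassidim \cite{ABH} reached $O(n^{1-a})$ couples, given an excess of posts. They also showed that existence can fail with constant probability when the number of couples is linear. Both positive results rest on the same picture: the disturbance caused by one couple stays within a small part of the market. This picture also explains the success of the Roth--Peranson algorithm \cite{RP}, which adds applicants one at a time and repairs the matching after each addition. The results do not cover a fixed share of couples, which is the setting of the experiments in \cite{MMT}.

\medskip
\noindent\textbf{Contribution of this work.}
We determine exactly when this picture holds for almost-stable matchings with a fixed share of couples. Section~\ref{sec:model} defines our random instances. They have bounded capacities, bounded residents' lists and independent uniformly random hospital rankings. Hospitals may differ in popularity, and joint lists may have any fixed structure. We attach to the model an explicit number $\lambda$, which is the mean number of further disturbances caused by one disturbance.

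Section~\ref{sec:results} gives the main results. For every $\lambda$, a most-stable matching has $o(n)$ blocking pairs with high probability. The \emph{sensitivity} of an algorithm is the expected number of applicants whose outcome changes when one random application is redrawn. For small fixed $\varepsilon$, we show that the least sensitivity with which an $\varepsilon$-stable matching can be found with high probability is
\[
O(1)\quad\text{if }\lambda\le1,\qquad\qquad \Theta(n)\quad\text{if }\lambda>1.
\]
The upper bound is attained in linear time. The lower bound holds for every algorithm, including any exact solver for {\sc min bp hrc}. So for $\lambda>1$, no almost-stable mechanism makes the influence of one applicant on the others negligible.

We deduce that for $\lambda>1$, local algorithms, algorithms that make $o(n)$ probes per applicant and normalised polynomials of degree $o(n)$ all fail to find $\varepsilon$-stable matchings. A procedure in the style of Roth and Peranson, which adds applicants in a fixed order and changes its matching in small steps, cannot remain $\varepsilon$-stable throughout its run. We also show that $\lambda>1$ is possible with an arbitrarily small share of couples, or with joint lists of length two.

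Section~\ref{sec:fixed} presents the main tool. A short counting argument shows that \emph{every} pair of almost-stable matchings of two related instances approximately satisfies one system of equations. Proofs omitted from the main text are in the appendices.

\medskip
\noindent\textbf{Related work.}
For one-to-one markets without couples, a constant number of communication rounds suffices to find an almost-stable matching. Flor\'een et al.\ \cite{FKPS} proved this for bounded lists; see Chang and Chatterjee \cite{CC} for recent progress. Our results show that the analogue for our random instances holds if and only if $\lambda\le1$. We know of no earlier average-case lower bound of this kind for {\sc hrc}.

Nguyen and Vohra \cite{NV} restore stability by changing each capacity by at most two. Wu, Xu and Bir\'o \cite{WXB} reduce this to one and report experiments on large instances. Cs\'aji \cite{Cs} shows that finding such an outcome is PPAD-hard in the worst case. Cs\'aji et al.\ \cite{CMMT} find one in polynomial time when couples' lists are sub-responsive and sub-complete. In the present paper capacities are fixed.

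We borrow several ideas. Fixed-point descriptions of stable matchings appear in \cite{Ada,Fle}, and Arnosti \cite{Arn} uses Poisson demand at hospitals to describe large markets without couples. The criterion $\lambda\le1$ is analogous to the damage-spreading criterion of Derrida and Pomeau \cite{DP} for random Boolean networks, and to endogeny in the sense of Aldous and Bandyopadhyay \cite{AB}. Our notion of sensitivity is a variant of that of Varma and Yoshida \cite{VY}. Theorem~\ref{thm:gap} is an ensemble overlap gap property \cite{GSu,CGPR}, and such properties were used against low-degree polynomials in \cite{GJW}. The reversibility argument that leads from it to Theorem~\ref{thm:hard}, and so to degree $o(n)$, follows Huang and Sellke \cite{HS}.

\section{Random instances of {\sc hrc}}\label{sec:model}

\noindent\textbf{The model.}
A \emph{pattern} is a preference list whose hospitals have not yet been filled in. It has a finite set of \emph{slots}, each owned by one member of the applicant, and a non-empty ordered list of distinct entries. An entry consists of one slot of each member, and every slot lies in some entry. A single resident who lists $\ell$ hospitals has $\ell$ slots. A couple who list $L$ \emph{disjoint pairs} have $2L$ slots. A couple who combine two individual lists of length $\ell$ have $2\ell$ slots and up to $\ell^2$ entries.

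The following parameters do not depend on $n$. There are finitely many patterns $\tau$, with densities $\alpha_\tau>0$ and at most $K$ slots each. There are finitely many hospital classes $\kappa$, with shares $\beta_\kappa>0$, capacities $q_\kappa\ge1$ and popularities $w_\kappa>0$, where $\sum\beta_\kappa=\sum\beta_\kappa w_\kappa=1$.

The instance $I_n$ has $n$ hospitals, of which $(\beta_\kappa+o(1))n$ are of class $\kappa$. It has $m$ applicants, of which $(\alpha_\tau+o(1))n$ have pattern $\tau$. Each slot independently receives a hospital, with probability proportional to popularity, and a uniform \emph{score} in $[0,1]$. We condition on the slots of each applicant receiving distinct hospitals. A hospital ranks its residents by increasing score, so the rankings are independent and uniformly random. The hospitals and scores of an applicant's slots form its \emph{record}. Records are independent.

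We write \emph{w.h.p.}\ for ``with probability $1-o(1)$'' and \emph{w.e.h.p.}\ for ``with probability $1-e^{-\Omega(n)}$''. All constants may depend on the parameters.

\medskip
\noindent\textbf{The applicants' side.}
Give each slot $j$ a bit $z_j$, and call $j$ \emph{open} if $z_j=1$. An applicant \emph{chooses} its best entry all of whose slots are open, if there is one. Let $Y_j(z)=1$ if $j$ lies in the chosen entry once $z_j$ is reset to 1, and let $Y_j(z)=0$ otherwise. In the first case $j$ is \emph{demanded}. Then
\begin{equation}\label{eq:Y}
Y_j(z)\text{ does not depend on }z_j,\quad\text{and}\quad j\text{ is chosen}\iff z_jY_j(z)=1.
\end{equation}
Let $\Pr_p$ make the slots open independently with probability $p$. The demand per hospital is
$X(p)=\sum_\tau\alpha_\tau\sum_{j\in\tau}\Pr_p[Y_j=1]$.

\medskip
\noindent\textbf{The hospitals' side.}
Pick a class $\kappa$ with probability $\beta_\kappa w_\kappa$ and an independent uniform $U\in[0,1]$. Put $Q=q_\kappa$ and $V=w_\kappa U$. If $xn$ slots are demanded, the number of them ranked above a given slot at its hospital is approximately Poisson with mean $Vx$. We therefore define
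\[
g(x)=\Pr[\Po(Vx)<Q],\qquad\text{so that}\qquad |g'(x)|=\E\big[V\,\mathbf 1\{\Po(Vx)=Q-1\}\big].
\]

\begin{lem}\label{lem:unique}
The equation $p=g(X(p))$ has exactly one solution $p^*\in[0,1]$, and $0<p^*<1$.
\end{lem}

\noindent\textbf{The threshold parameter.}
Put $x^*=X(p^*)$. For distinct slots $i,j$ of a pattern, let $\Inf_{ij}$ be the probability under $\Pr_{p^*}$ that flipping $z_i$ changes $Y_j$. Define
\[
J=\sum_\tau\alpha_\tau\sum_{i,j\in\tau,\ i\ne j}\Inf_{ij},\qquad\qquad \lambda=|g'(x^*)|\,J.
\]
Appendix~\ref{app:lambda} writes $\lambda$ as a product $\lambda_H\lambda_R$. Here $\lambda_H<1$ is the share of assigned residents whose hospital has more demand than posts. The factor $\lambda_R$ is the mean number of other posts that an applicant gives up or takes when one of its residents is rejected. For a single resident this number is at most 1. For a couple it can be 3, since the partner may leave one post and the two may take two new ones.

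\begin{prp}\label{prp:where}
\begin{enumerate}
\item[(i)] Suppose that every couple lists all pairs formed from two individual lists, and prefers one pair to another whenever one member improves and the other stays put. Then $\lambda<1$.
\item[(ii)] Suppose that all applicants are couples who list two disjoint pairs. For fixed hospital classes, $\lambda>1$ when the density of couples is large enough.
\item[(iii)] Fix the hospital classes, let residents and posts have the same density, and let a fixed share $\theta>0$ of residents be in couples. If single residents list $\ell$ hospitals and couples list $L$ disjoint pairs, then $\lambda\to1+2\theta$ as $\ell,L\to\infty$.
\end{enumerate}
\end{prp}

Part (i) covers markets without couples, couples with a single entry, and more generally the sub-responsive and sub-complete lists of \cite{CMMT} in which both members must be assigned. Moderate list lengths can already give $\lambda>1$ in part (iii). With equal popularities, unit capacities and $\theta=1$, the values for $L=2,3,4,5$ are about $0.63$, $0.85$, $1.02$ and $1.16$. With equal popularities, capacities 10, $\theta=0.2$ and $\ell=L=5$, the value is about $1.1$. No proof uses these numerical values.

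\section{Threshold results for {\sc min bp hrc}}\label{sec:results}

We first record that almost-stable matchings exist for every $\lambda$, so that the lower bounds below concern a task that can be carried out. The proof is in Appendix~\ref{app:exist}.

\begin{prp}\label{prp:exist}
For every $\varepsilon>0$, w.h.p.\ $I_n$ has an $\varepsilon$-stable matching.
\end{prp}

An \emph{algorithm} is any measurable map from the records and an independent random seed to a matching. A \emph{redraw} picks an applicant uniformly at random and replaces it by a new applicant with the same pattern and a fresh record. Let $I_n^{(k)}$ be the result of $k$ successive redraws.

Let $M$ and $M'$ be matchings of two instances that share some applicants. Then $\dist(M,M')$ is the number of applicants that are present in only one instance, or are present in both and have different outcomes. This distance satisfies the triangle inequality. The \emph{sensitivity} of an algorithm is the expected distance between its outputs on $I_n$ and $I_n^{(1)}$, with the same seed.

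Two applicants are \emph{adjacent} if they apply to a common hospital. An algorithm is \emph{$t$-local} if the outcome of each applicant is determined by the seed and by the identities and records of the applicants within $t$ steps of it. This includes distributed algorithms with $t$ rounds of communication between applicants and their hospitals.

The next theorem is proved in Appendix~\ref{app:easy}. Its algorithm is given $p^*$.

\begin{thm}\label{thm:easy}
Suppose that $\lambda\le1$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There is $\varepsilon'>0$ such that w.e.h.p.\ any two $\varepsilon'$-stable matchings of $I_n$ are within distance $\varepsilon n$.
\item[(ii)] There is an $O(1)$-local algorithm, with running time $O(n)$ and sensitivity $O(1)$, whose output is w.h.p.\ $\varepsilon$-stable and within distance $\varepsilon n$ of every most-stable matching.
\end{enumerate}
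\end{thm}

We now turn to $\lambda>1$; the remaining results of this section are proved in Appendix~\ref{app:hard}. From now on $B_1$ is the applicant set of $I_n$. We let $B_2$ be any set obtained from $B_1$ by deleting some applicants and adding at most $n$ others with patterns from the same family. The set $B_2$ is fixed before the records are drawn. Every applicant in $B_1\cup B_2$ gets an independent record, and $I[B]$ is the instance with applicant set $B$. All our estimates are uniform in $B_2$.

\begin{thm}\label{thm:gap}
Suppose that $\lambda>1$. There is $\delta_0>0$ such that for every $\gamma>0$ there is $\varepsilon>0$ with the following property. W.e.h.p.\ there are no $\varepsilon$-stable matchings $M_1$ of $I[B_1]$ and $M_2$ of $I[B_2]$ with
\[
\gamma n<\dist(M_1,M_2)\le\delta_0n.
\]
\end{thm}

The constant $\delta_0$ does not depend on $\gamma$. Since $\dist(M_1,M_2)\ge|B_1\triangle B_2|$, changing any small fixed fraction of the applicants forces all sufficiently stable matchings to move by $\delta_0n$. This leads to our main result.

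\begin{thm}\label{thm:hard}
Suppose that $\lambda>1$. There are $\varepsilon,\delta,c>0$ such that the following holds for all large $n$ and all $1\le k\le cn$. Let an algorithm return an $\varepsilon$-stable matching of $I_n$ with probability $s$. Then with probability at least $s^2-e^{-ck}$ its outputs on $I_n$ and $I_n^{(k)}$, with the same seed, are both $\varepsilon$-stable and are at distance more than $\delta n$.

In particular, if $s$ is bounded away from $0$, the sensitivity is $\Omega(n)$.
\end{thm}

A \emph{probe} reveals the record of one applicant or the ranking of one hospital. A \emph{normalised polynomial of degree $D$} is a random vector $F$ with $\E\|F\|_2^2=O(n)$ and one real coordinate for each entry of each applicant. Each coordinate is a sum of square-integrable functions of at most $D$ records each. The polynomial \emph{returns} $M$ if $F\ge2/3$ on the entries used by $M$ and $F\le1/3$ on all others. If there is no such matching $M$, it returns the empty matching.

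\begin{cor}\label{cor:hard}
Suppose that $\lambda>1$. There are $\varepsilon,\delta,c>0$ for which the following hold.
\begin{enumerate}
\item[(i)] Each of these returns an $\varepsilon$-stable matching of $I_n$ with probability $o(1)$:
(a) a $(c\log n)$-local algorithm;
(b) an algorithm whose outcome for any given applicant can be computed from the seed and $o(n)$ adaptive probes;
(c) a normalised polynomial of degree $o(n)$.
\item[(ii)] Order the applicants independently of their records. W.e.h.p.\ there is no sequence $M_0,\dots,M_T$, of any length, such that each $M_t$ is an $\varepsilon$-stable matching for some initial segment of the applicants, the first segment is empty, the last is $B_1$, and $\dist(M_{t-1},M_t)\le\delta n$ for all $t$.
\item[(iii)] For every $\varepsilon'>0$, w.h.p.\ $I_n$ has two $\varepsilon'$-stable matchings at distance more than $\delta n$.
\end{enumerate}
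\end{cor}

Part (ii) applies to any procedure that adds applicants in such an order and reassigns a few at a time. However long it runs, if it finishes then at some point it holds a matching with more than $\varepsilon n$ blocking pairs among the applicants already added.

\section{A fixed-point formulation for {\sc min bp hrc}}\label{sec:fixed}

\noindent\textbf{Notation.}
Let $S$ be the set of slots of $B_1\cup B_2$, and let $N=|S|=\Theta(n)$. For vectors indexed by $S$, $|z-z'|$ is the Hamming distance. The \emph{type} $\tp(z)$ is the empirical distribution of the coordinates of $z$, and $\tp(z,y)$ is that of the pairs $(z_j,y_j)$. We write $H(z)$ and $H(z\mid y)$ for the entropy and conditional entropy of these distributions, with natural logarithms, and $\|\cdot\|$ for the $\ell_1$ norm. Over a fixed alphabet there are $n^{O(1)}$ types, and $e^{NH(z)+O(\log n)}$ vectors have the same type as $z$.

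The \emph{free model} omits the conditioning on distinct hospitals, so that its slots are independent and identically distributed. The conditioning event has probability bounded away from 0. Hence a statement that holds w.h.p.\ or w.e.h.p.\ in the free model also does so in our model.

\medskip
\noindent\textbf{Variables and constraints.}
For $y\in\{0,1\}^S$ and a slot $j$ at hospital $h$, let $Z_j(y)=1$ if fewer than $q_h$ of the slots $i$ ranked above $j$ at $h$ have $y_i=1$, and let $Z_j(y)=0$ otherwise. For $B\in\{B_1,B_2\}$, let $Y^B$ equal $Y$ on the slots of $B$ and 0 elsewhere. For a matching $M$ of $I[B]$ and any $j\in S$ at $h$, let $z^M_j$ indicate that fewer than $q_h$ slots used by $M$ are ranked above $j$ at $h$. Almost-stable matchings correspond to approximate solutions of $z=Z(Y^B(z))$; see Lemma~\ref{lem:convert}.

To compare two matchings we use labels in $\Omega=\{0,1\}^2$. For $z=(z^1,z^2)$ and $y=(y^1,y^2)$ in $\Omega^S$, put
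\[
Y(z)=\big(Y^{B_1}(z^1),Y^{B_2}(z^2)\big),\qquad Z(y)=\big(Z(y^1),Z(y^2)\big).
\]
Call $z$ an \emph{$\varepsilon$-solution} if $|z-Z(Y(z))|\le\varepsilon n$. The map $Y$ is deterministic, and all the randomness lies in $Z$. The next lemma uses the fact that $Z_j$ looks only at slots ranked above $j$.

\begin{lem}\label{lem:count}
In the free model, uniformly in $y,z\in\Omega^S$,
\begin{align}
\Pr[Z(y)=z]&\le e^{-NH(z)+O(\log n)},\label{eq:c1}\\
\Pr[Z(y)=z]&=e^{-NH(z\mid y)+O(\log n)}\,\Pr\big[\tp(Z(y),y)=\tp(z,y)\big].\label{eq:c2}
\end{align}
\end{lem}
\begin{proof}
Condition on the length of each hospital's list. The slots then fill the $N$ list positions by a uniformly random bijection. Read the positions hospital by hospital, from best to worst. Let $N_a$ be the number of slots $j$ with $z_j=a$. For a bijection with $Z(y)=z$, note for each $a\in\Omega$ the order in which these $N_a$ slots are read.

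These four orders determine the bijection. Indeed, the slots read so far determine the label $a$ that $Z(y)$ gives to the next position, and that position must hold the next unread slot in the order for $a$. So at most $\prod_aN_a!$ of the $N!$ bijections have $Z(y)=z$. This gives \eqref{eq:c1}.

The law of $Z(y)$ is invariant under permutations of $S$ that preserve $y$. So all $z'$ with $\tp(z',y)=\tp(z,y)$ are equally likely. There are $e^{NH(z\mid y)+O(\log n)}$ of them, which gives \eqref{eq:c2}. \qed
\end{proof}

\noindent\textbf{The limiting equations.}
For $y\in\Omega^S$ and $b\in\Omega$, let $x_b(y)=|\{j:y_j=b\}|/n$. For a distribution $\pi$ on $\Omega$, let $\Lambda(\pi)=\E\,x(Y(z))$, where the labels $z_j$ are independent with law $\pi$. For $x\in[0,\infty)^\Omega$, let $\Gamma(x)$ be the law of
\[
\big(\mathbf 1\{P_{11}+P_{10}<Q\},\ \mathbf 1\{P_{11}+P_{01}<Q\}\big),
\]
where, given $(V,Q)$, the $P_b$ are independent Poisson variables with means $Vx_b$. The map $\Gamma$ is Lipschitz because $V$ is bounded. The following theorem is proved in Appendix~\ref{app:fixed}.

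\begin{thm}\label{thm:mf}
For every $\xi>0$ there is $\varepsilon>0$ such that w.e.h.p.\ the type $\pi$ of every $\varepsilon$-solution satisfies
\[
\|\pi-\Gamma(\Lambda(\pi))\|\le\xi\qquad\text{and}\qquad|\pi(10)+\pi(11)-p^*|\le\xi.
\]
\end{thm}

Near the distribution that describes two equal matchings, $\Gamma\circ\Lambda$ multiplies the probability of disagreement by about $\lambda$. If $\lambda\le1$, disagreement cannot sustain itself. If $\lambda>1$, a small disagreement would create a larger one, which Theorem~\ref{thm:mf} forbids. This is the source of the gap in Theorem~\ref{thm:gap}.

\section{Concluding remarks}

In our random markets, almost-stable matchings exist for every share of couples, but their behaviour changes sharply at $\lambda=1$. Up to the threshold they are essentially unique and can be computed locally. Above it, the placement of a typical resident must depend on a constant fraction of all applications.

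Three limitations should be stated. First, we do not prove that all polynomial-time algorithms fail for $\lambda>1$, nor that the solvers of \cite{MMT} are slow. An overlap gap alone does not imply hardness \cite{LS}, although failure up to degree $o(n)$ is commonly read as evidence that exponential time is needed \cite{HS}. Second, the bound $o(n)$ in Proposition~\ref{prp:exist} is far weaker than the values observed in \cite{MMT}. Third, our hospitals rank independently, whereas the instances of \cite{MMT} also make some residents more popular than others.

It would be interesting to locate the threshold for correlated rankings, and to compare integer and constraint programming on its two sides. Proposition~\ref{prp:where} suggests that such experiments should vary the structure of the joint lists as well as the number of couples.

\appendix

\section{Properties of the threshold parameter}\label{app:lambda}

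Put $f(x)=xg(x)$. Integrating over $U$ gives
\[
f(x)=\sum_\kappa\beta_\kappa\int_0^{w_\kappa x}\Pr[\Po(t)<q_\kappa]\,dt=\sum_\kappa\beta_\kappa\,\E\min\{\Po(w_\kappa x),q_\kappa\}.
\]
So $f'>0$. As $x\to\infty$, $f(x)$ tends to $\bar q=\sum\beta_\kappa q_\kappa$ and $f'(x)$ decays exponentially. The function $g$ is positive and strictly decreasing, with $g(0)=1$.

\begin{proof}[of Lemma~\ref{lem:unique}]
We have $g(X(0))>0$, and $g(X(1))<1$ because $X(1)>0$. So a solution exists, and every solution lies in $(0,1)$. By \eqref{eq:Y}, $pX(p)$ is the expected number of chosen slots per hospital. This is non-decreasing in $p$, since all entries of an applicant have the same size and it chooses one exactly when some entry is fully open. If $p<p'$ were both solutions, then $X(p)>X(p')$. Hence $pX(p)=f(X(p))>f(X(p'))=p'X(p')$, a contradiction. \qed
\end{proof}

Write $\lambda=\lambda_H\lambda_R$, where
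\[
\lambda_H=\frac{x^*|g'(x^*)|}{p^*}=1-\frac{x^*f'(x^*)}{f(x^*)}\in(0,1),\qquad
\lambda_R=\frac{(p^*)^2J}{p^*x^*}.
\]
The event defining $\Inf_{ij}$ does not involve $z_i$ or $z_j$. So $(p^*)^2\Inf_{ij}$ is the probability that $i$ and $j$ are open and that closing $i$ changes whether $j$ is chosen. Closing a slot that is not chosen has no effect. Thus $\lambda_R$ is the mean, over chosen slots $i$, of the number of other slots that enter or leave the chosen entry when $i$ is closed.

Let
\[
\sigma_k(p)=1-\frac{kp(1-p)^{k-1}}{1-(1-p)^k}
\]
be the probability of at least two successes in $k$ trials with success probability $p$, given at least one. The mean in question is $\sigma_\ell(p^*)$ for single residents with $\ell$ slots. It is $1+2\sigma_L((p^*)^2)$ for couples with $L$ disjoint pairs.

\begin{proof}[of Proposition~\ref{prp:where}]
(i) Such a couple chooses the best open slot of each member, provided both have one. When a chosen slot is closed, either its owner moves to another open slot or the partner's slot is given up. Exactly one other slot changes. Hence $\lambda_R\le1$ and $\lambda<1$.

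(ii) Let $\alpha$ be the density of couples. First entries alone give $x^*\ge2\alpha p^*=2\alpha g(x^*)$, so $x^*\to\infty$ as $\alpha\to\infty$. Since $\sigma_2(p)=p/(2-p)$, we have $\lambda_R\ge1+(p^*)^2$. Here $p^*=f(x^*)/x^*=\Theta(1/x^*)$, whereas $1-\lambda_H$ is exponentially small in $x^*$. So $\lambda>1$ for large $\alpha$.

(iii) The equation $f(x^*)=p^*X(p^*)$ becomes
\[
1-f(x^*)/\bar q=(1-\theta)(1-p^*)^\ell+\theta\big(1-(p^*)^2\big)^L.
\]
If $x^*$ stayed bounded along a subsequence, then $p^*$ and the left side would be bounded away from 0, while the right side would tend to 0. So $x^*\to\infty$, $p^*\to0$ and $\lambda_H\to1$, and both terms on the right tend to 0. The share of chosen slots that belong to couples therefore tends to $\theta$. If $p\to0$ and $(1-p)^k\to0$, then $kp\to\infty$ and $\sigma_k(p)\to1$. Hence $\lambda_R\to(1-\theta)+3\theta$. \qed
\end{proof}

\section{Analysis of the fixed-point formulation}\label{app:fixed}

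We use McDiarmid's inequality. If a function of $N$ independent variables changes by at most $C$ when one variable changes, then each of its tails at distance $t$ from the mean has probability at most $e^{-2t^2/(C^2N)}$.

\begin{lem}\label{lem:conc}
Let $\xi>0$. The following hold in the free model.
\begin{enumerate}
\item[(i)] There is $\zeta>0$ such that w.e.h.p.\ every set of at most $\zeta n$ hospitals holds at most $\xi n$ slots.
\item[(ii)] There is $c>0$ such that, for large $n$ and each fixed $y\in\Omega^S$,
\[
\Pr\big[\,\|\tp(Z(y),y)-\Gamma(x(y))\otimes\tp(y)\|>\xi\,\big]\le e^{-cn}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Call a hospital \emph{light} if it holds at most $R$ slots, where $R$ is a large constant. A slot shares its hospital with $O(1)$ others on average. By Markov's inequality, the expected number of slots outside light hospitals is $O(n/R)$. The number at light hospitals changes by at most $2R$ when one slot changes. So w.e.h.p.\ $O(n/R)$ slots lie outside light hospitals. This gives (i) with $\zeta=\xi/(2R)$.

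For (ii), condition on the hospital and score of a slot $j$, and let $V$ be the popularity times the score. The other slots are placed above $j$ at that hospital independently, each with probability $(1+o(1))V/n$. By Poisson approximation, $Z_j(y)$ has law $\Gamma(x(y))+o(1)$, uniformly in $j$ and $y$. Now count the slots at light hospitals with $(Z_j(y),y_j)=(a,b)$. This count has mean $n\,x_b(y)\,\Gamma(x(y))(a)+O(n/R)+o(n)$, and it changes by at most $2R$ when one slot changes. McDiarmid's inequality, with $R$ large, gives (ii). \qed
\end{proof}

\subsection{Matchings and approximate solutions}

Let $B_2=B_1$ and $z\in\{0,1\}^S$. Call a hospital \emph{faulty} if $z_j\ne Z_j(Y(z))$ for one of its slots. Let $M(z)$ give each applicant the entry that it chooses under $z$, unless that entry uses a faulty hospital. In that case the applicant is left unassigned. The next proof shows that $M(z)$ is always a matching.

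\begin{lem}\label{lem:convert}
For every $\xi>0$ there is $\varepsilon>0$ such that w.e.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] For $B\in\{B_1,B_2\}$, every $\varepsilon$-stable matching $M$ of $I[B]$ has $|z^M-Z(Y^B(z^M))|\le\xi n$.
\item[(ii)] If $B_2=B_1$ and $z$ has at most $\varepsilon n$ faulty hospitals, then $M(z)$ is $\xi$-stable.
\item[(iii)] If matchings $M_1$ of $I[B_1]$ and $M_2$ of $I[B_2]$ are within distance $\varepsilon n$, then $|z^{M_1}-z^{M_2}|\le\xi n$.
\end{enumerate}
Moreover, any matchings $M_1$ of $I[B_1]$ and $M_2$ of $I[B_2]$ satisfy
\begin{equation}\label{eq:dist}
\dist(M_1,M_2)\le|B_1\triangle B_2|+|z^{M_1}-z^{M_2}|+|bp(M_1)|+|bp(M_2)|.
\end{equation}
\end{lem}
\begin{proof}
Number the slots at a hospital of capacity $q$ from best to worst. For bits $y_j,z_j$, the systems
\begin{equation}\label{eq:two}
z_j=\mathbf 1\Big\{\sum_{i<j}y_i<q\Big\}\ \ \forall j
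\qquad\text{and}\qquad
z_j=\mathbf 1\Big\{\sum_{i<j}y_iz_i<q\Big\}\ \ \forall j
\end{equation}
are equivalent. Indeed, each determines $z$ from $y$, and the solution of the first has $\sum_{i\le j}y_iz_i=\min\{q,\sum_{i\le j}y_i\}$ for all $j$. This identity also shows that at most $q$ slots are chosen at a hospital that is not faulty. Faulty hospitals are empty in $M(z)$, so $M(z)$ is a matching.

Slots used by a matching $M$ are open under $z^M$. Hence an applicant is in no blocking pair exactly when its outcome is its choice under $z^M$. This proves \eqref{eq:dist}.

(i) Put $y=Y^B(z^M)$. Consider a hospital that holds no slot of a blocking applicant. By \eqref{eq:Y}, the slots that $M$ uses there are those with $y_jz^M_j=1$. So $z^M$ satisfies the second system in \eqref{eq:two} there, and hence the first. At most $K\varepsilon n$ hospitals remain, and Lemma~\ref{lem:conc}(i) applies.

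(ii) Call a hospital \emph{spoilt} if it holds a slot of an applicant who has a slot at a faulty hospital. At an unspoilt hospital the first system in \eqref{eq:two} holds with $y=Y(z)$, and $M(z)$ uses exactly the slots with $y_jz_j=1$. So $z^{M(z)}=z$ there. An applicant with no slot at a spoilt hospital is therefore in no blocking pair. Apply Lemma~\ref{lem:conc}(i) to the faulty hospitals and then to the spoilt ones. For small $\varepsilon$, at most $\xi n/K^2$ applicants remain, and each has at most $K^2$ entries.

(iii) The sets of used slots differ at no more than $K\varepsilon n$ hospitals, and $z^{M_1}=z^{M_2}$ at all others. Apply Lemma~\ref{lem:conc}(i). \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mf}}

We work in the free model. By uniform continuity of entropy, there is a function $\varphi(\varepsilon)$, tending to 0 with $\varepsilon$, that has the following properties. A Hamming ball of radius $\varepsilon n$ in $\Omega^S$ has at most $e^{\varphi n}$ points. If $|z-z'|\le\varepsilon n$, then for every $y$,
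\[
\|\tp(z)-\tp(z')\|\le\varphi,\quad N|H(z)-H(z')|\le\varphi n,\quad N|H(z\mid y)-H(z'\mid y)|\le\varphi n.
\]
A vector $z$ is an $\varepsilon$-solution exactly when $Z(Y(z))$ lies in the ball around $z$. So \eqref{eq:c1} gives
\begin{equation}\label{eq:first}
\Pr[z\text{ is an $\varepsilon$-solution}]\le e^{-NH(z)+2\varphi n+o(n)}.
\end{equation}

Let $c_1$ be the constant of Lemma~\ref{lem:conc}(ii) for $\xi/3$. For $z$ of type $\pi$, put $y=Y(z)$, and call $z$ \emph{regular} if
\[
\big\|\tp(z,y)-\pi\otimes\tfrac nN\Lambda(\pi)\big\|\le\zeta.
\]
Choose $\zeta>0$ so small that every regular $z$ satisfies
\begin{equation}\label{eq:reg}
\|\Gamma(x(y))-\Gamma(\Lambda(\pi))\|\le\xi/3,\qquad NH(z\mid y)\ge NH(z)-c_1n/2.
\end{equation}
This is possible because $\Gamma$ is Lipschitz and a product distribution has zero mutual information.

\emph{Irregular vectors.} Draw the labels independently from $\pi$. The number of slots with $(z_j,Y_j(z))=(a,b)$ is a sum of independent terms in $[0,K]$, one for each applicant. By \eqref{eq:Y} its mean is $\pi(a)\,n\Lambda_b(\pi)$. So the inequality defining regularity fails with probability at most $e^{-c_2n}$, where $c_2>0$ does not depend on $\pi$ or $\varepsilon$. Each vector of type $\pi$ has probability $e^{-NH(\pi)}$. Hence at most $e^{NH(\pi)-c_2n}$ vectors of type $\pi$ are irregular. By \eqref{eq:first}, the expected number of irregular $\varepsilon$-solutions is at most $e^{(2\varphi-c_2)n+o(n)}$.

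\emph{Regular vectors.} Suppose that $z$ is regular, that $\|\pi-\Gamma(\Lambda(\pi))\|>\xi$, and that $\varphi\le\xi/3$. By \eqref{eq:reg}, every $z'$ in the ball around $z$ has $\|\tp(z')-\Gamma(x(y))\|>\xi/3$. Then \eqref{eq:c2}, Lemma~\ref{lem:conc}(ii) and \eqref{eq:reg} give
\[
\Pr[Z(y)=z']\le e^{-NH(z'\mid y)-c_1n+o(n)}\le e^{-NH(z)+\varphi n-c_1n/2+o(n)}.
\]
Summing over $z'$ and $z$, the expected number of such $\varepsilon$-solutions is at most $e^{(2\varphi-c_1/2)n+o(n)}$.

For small $\varepsilon$ both expectations are $e^{-\Omega(n)}$, which proves the first inequality of the theorem. For the second, put $p=\pi(10)+\pi(11)$. Under $\Gamma(\Lambda(\pi))$ the first bit has mean $g(X(p))+o(1)$. By Lemma~\ref{lem:unique} and compactness, $|p-g(X(p))|$ is bounded away from 0 when $|p-p^*|\ge\xi$. So the second inequality follows from the first, applied with a smaller value of $\xi$. \qed

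\section{Existence of almost-stable matchings}\label{app:exist}

We prove Proposition~\ref{prp:exist}. Work in the free model with $B_2=B_1$, and identify $z\in\{0,1\}^S$ with $(z,z)\in\Omega^S$. Fix $\varepsilon>0$, and let $W$ be the number of $\varepsilon$-solutions in $\{0,1\}^S$. Any two of them form a $2\varepsilon$-solution in $\Omega^S$. Summing \eqref{eq:first} therefore gives
\[
\E W^2\le e^{2\varphi(2\varepsilon)n+o(n)}.
\]

Let $\mu$ be the law of two independent bits with means $p^*$ and $nx^*/N$ (the latter capped at 1), and let $H^*$ be the entropy of the first bit. If $z$ is drawn from $\Pr_{p^*}$, then w.h.p.\ $\tp(z,Y(z))=\mu+o(1)$. Each such $z$ has probability $e^{-NH^*+o(n)}$, so there are $e^{NH^*-o(n)}$ such vectors. Fix one, and put $y=Y(z)$.

By Lemma~\ref{lem:conc}(ii) and $g(x^*)=p^*$, w.h.p.\ $\tp(Z(y),y)=\mu+o(1)$. So some joint type within $o(1)$ of $\mu$ has probability $n^{-O(1)}$. By changing $o(n)$ bits of $z$ we obtain a vector $z'$ for which $\tp(z',y)$ is this type. By \eqref{eq:c2}, $\Pr[Z(y)=z']\ge e^{-NH^*-o(n)}$. These estimates are uniform in $z$, so $\E W\ge e^{-o(n)}$. Hence
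\[
\Pr[W>0]\ge(\E W)^2/\E W^2\ge e^{-2\varphi(2\varepsilon)n-o(n)}.
\]

Let $\Phi$ be the least number of faulty hospitals over all $z$. If $W>0$ then $\Phi\le\varepsilon n$. Changing one slot affects at most two hospitals, so it changes $\Phi$ by at most 2. Thus $\Pr[\Phi\le\E\Phi-t]\le e^{-t^2/(2N)}$. Comparing the two bounds gives
\[
\E\Phi\le\varepsilon n+\sqrt{4Nn\,\varphi(2\varepsilon)}+o(n).
\]
Since $\varepsilon$ is arbitrary, $\E\Phi=o(n)$. Markov's inequality and Lemma~\ref{lem:convert}(ii) complete the proof. \qed

\section{An efficient algorithm for $\lambda\le1$}\label{app:easy}

In this appendix $B_2=B_1$, so $\Lambda$ converges uniformly to a continuous map $\Lambda^\infty$. For $0\le d\le2\min\{p^*,1-p^*\}$, let $\pi_d$ be the law of two bits that both have mean $p^*$ and disagree with probability $d$. Both bits also have mean $g(X(p^*))=p^*$ under $\Gamma(\Lambda^\infty(\pi_d))$. So this law is $\pi_{\Psi(d)}$ for a continuous function $\Psi$ with $\Psi(0)=0$.

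\begin{lem}\label{lem:contract}
If $\lambda\le1$ and $d>0$, then $\Psi(d)<d$.
\end{lem}
\begin{proof}
Let $x=\Lambda^\infty(\pi_d)$. Then $x_{01}=x_{10}=v$ and $x_{11}=x^*-v$ for some $v\in[0,x^*]$. Draw the labels of a pattern independently from $\pi_d$, and turn the first bit vector into the second one slot at a time. At the step for slot $i$, the other bits are independent with mean $p^*$ and are independent of the label of $i$. So this step changes $Y_j$ with probability $d\,\Inf_{ij}$. A union bound gives $2v\le Jd$. If $v=0$ then $\Psi(d)=0$, so assume that $v>0$.

Condition on $Q$ and on $V>0$. Take a Poisson process of rate 1, and let $A_t$ be its number of points in $(t,t+Vx^*]$. The pair $(A_0,A_{Vv})$ has the law of $(P_{11}+P_{10},P_{11}+P_{01})$. New points enter the window at rate 1, independently of its contents. So the expected number of jumps from $Q-1$ to $Q$ during $[0,Vv]$ is $Vv\Pr[\Po(Vx^*)=Q-1]$.

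The event $A_0<Q\le A_{Vv}$ requires such a jump. With positive probability a jump occurs although this event fails, for instance when $A_0=Q$, one point leaves and then one enters. So the probability of the event is strictly less than the expected number of jumps. The event $A_{Vv}<Q\le A_0$ has the same probability. Averaging over $(V,Q)$ gives $\Psi(d)<2v|g'(x^*)|\le\lambda d\le d$. \qed
\end{proof}

\begin{lem}\label{lem:local}
For any value of $\lambda$, there is a constant $C$ such that every $t$-local algorithm has sensitivity at most $C^{t+1}$.
\end{lem}
\begin{proof}
A redraw affects only applicants within $t$ steps of the old applicant in $I_n$ or of the new one in $I_n^{(1)}$. A shortest path of length $r$ from a given applicant yields $r$ disjoint pairs of slots, each pair sharing a hospital. There are at most $(KN)^r$ candidates for these pairs. In the free model each candidate occurs with probability $(O(1)/n)^r$. So the expected number of applicants within $t$ steps is at most exponential in $t$. Conditioning on distinct hospitals costs a constant factor. \qed
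\end{proof}

\begin{proof}[of Theorem~\ref{thm:easy}]
(i) By Lemma~\ref{lem:unique}, a fixed point of $\Gamma\circ\Lambda^\infty$ has the form $\pi_d$. By Lemma~\ref{lem:contract} it is $\pi_0$. By compactness, every sufficiently accurate approximate fixed point is close to $\pi_0$. Let $M_1$ and $M_2$ be $\varepsilon'$-stable. For small $\varepsilon'$, Lemma~\ref{lem:convert}(i) and Theorem~\ref{thm:mf}, applied to $(z^{M_1},z^{M_2})$, therefore give $|z^{M_1}-z^{M_2}|\le\varepsilon n/2$. Now use \eqref{eq:dist} with $\varepsilon'\le\varepsilon/4$.

(ii) The algorithm draws $z^{(0)}$ from $\Pr_{p^*}$, computes
\[
z^{(t+1)}=Z(Y(z^{(t)}))\qquad(0\le t\le T),
\]
and returns $M(z^{(T)})$. For constant $T$ it takes time $O(n)$ and is $O(1)$-local. By Lemma~\ref{lem:local} it has sensitivity $O(1)$.

Work in the free model. Starting from a slot $j$, expose the slots ranked above it at its hospital, then the other slots of their applicants, and continue from those to depth $T+1$. W.h.p.\ no hospital or applicant is met twice. The exposed structure converges in law to a branching process. In it, given $(V,Q)$, the numbers of slots above $j$ from each position of each pattern $\tau$ are independent with law $\Po(V\alpha_\tau)$. The other slots of their applicants start independent copies of the process.

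In this process $z_j^{(1)}$ is independent of $z_j^{(0)}$ and has mean $p^*$. By induction and Poisson thinning, $(z_j^{(t)},z_j^{(t+1)})$ has law $\pi_{d_t}$, where $d_0=2p^*(1-p^*)$ and $d_{t+1}=\Psi(d_t)$. Lemma~\ref{lem:contract} and continuity give $d_t\to0$.

The explorations from slots of two different applicants are asymptotically independent. By Chebyshev's inequality, w.h.p.\ $|z^{(T)}-z^{(T+1)}|=(d_T+o(1))N$. This bounds the number of faulty hospitals for $z^{(T)}$. For large $T$, Lemma~\ref{lem:convert}(ii) shows that the output is w.h.p.\ $\min\{\varepsilon,\varepsilon'\}$-stable. By Proposition~\ref{prp:exist}, w.h.p.\ every most-stable matching is $\varepsilon'$-stable, so part (i) applies. \qed
\end{proof}

\section{Lower bounds for $\lambda>1$}\label{app:hard}

\subsection{The gap between almost-stable matchings}

For a distribution $\pi$ on $\Omega$, write $d(\pi)=\pi(01)+\pi(10)$. Recall that $\pi_0$ gives mass $p^*$ to $11$ and mass $1-p^*$ to $00$. Put $\rho=|B_1\triangle B_2|/n$.

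\begin{lem}\label{lem:expand}
Suppose that $\lambda>1$. There are $\eta,c_0>0$ such that, for large $n$, if $\rho\le\eta$ and $\|\pi-\pi_0\|\le\eta$, then
\[
d\big(\Gamma(\Lambda(\pi))\big)\ge d(\pi)+c_0\big(d(\pi)+\rho\big).
\]
\end{lem}
\begin{proof}
In this proof $o(1)$ denotes a quantity that tends to 0 as $\eta\to0$ and $n\to\infty$, uniformly in $\pi$ and $B_2$. Put $d=d(\pi)$, $x=\Lambda(\pi)$ and $u=x_{01}+x_{10}$. Then $u=o(1)$ and $x_{11}=x^*+o(1)$.

Let $j$ be a slot of an applicant in $B_1\cap B_2$. For each other slot $i$ of that applicant, consider the following event. The two bits disagree at $i$, they agree at every slot of the applicant other than $i$ and $j$, and with these common values flipping $z_i$ changes $Y_j$. This event has probability $d\,(\Inf_{ij}+o(1))$, and it makes the two bits of $Y_j$ disagree. The events for different $i$ are disjoint.

Now take an applicant in $B_1\triangle B_2$ and a slot $j$ of its first entry. In the instance that contains the applicant, $j$ is demanded whenever the other slot of that entry, if any, is open. In the other instance $j$ is never demanded. Summing over both kinds of applicant gives
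\[
u\ge(J-o(1))\,d+(p^*-o(1))\,\rho.
\]

Under $\Gamma(x)$ the two bits disagree whenever $P_{11}=Q-1$ and $P_{01}+P_{10}=1$. Hence
\begin{align*}
d(\Gamma(x))&\ge\E\big[\mathbf 1\{P_{11}=Q-1\}\,Vue^{-Vu}\big]=\big(|g'(x^*)|+o(1)\big)u\\
&\ge(\lambda-o(1))\,d+\big(p^*|g'(x^*)|-o(1)\big)\rho.
\end{align*}
Take $c_0=\frac12\min\{\lambda-1,\ p^*|g'(x^*)|\}$ and $\eta$ small. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
Let $\pi$ be the type of $(z^{M_1},z^{M_2})$. By Lemma~\ref{lem:convert}(iii) there is $\delta_0\in(0,\eta]$ such that, w.e.h.p., $\dist(M_1,M_2)\le\delta_0n$ implies $d(\pi)\le\eta/4$. It also implies $\rho\le\eta$.

Given $\gamma$, choose $\xi\in(0,\eta/4]$ so that $(n+N)\xi/c_0\le\gamma n/2$. By Lemma~\ref{lem:convert}(i) and Theorem~\ref{thm:mf} there is $\varepsilon\in(0,\gamma/4]$ such that, w.e.h.p., both inequalities of Theorem~\ref{thm:mf} hold for all $\varepsilon$-stable $M_1$ and $M_2$.

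Suppose that such a pair has $\dist(M_1,M_2)\le\delta_0n$. Then $\|\pi-\pi_0\|\le2\xi+2d(\pi)\le\eta$. Lemma~\ref{lem:expand} gives
\[
c_0\big(d(\pi)+\rho\big)\le\|\Gamma(\Lambda(\pi))-\pi\|\le\xi.
\]
By \eqref{eq:dist}, $\dist(M_1,M_2)\le\rho n+d(\pi)N+2\varepsilon n\le\gamma n$. \qed
\end{proof}

\subsection{The sensitivity bound}

Theorem~\ref{thm:gap} remains true if $\delta_0$ or $\varepsilon$ is decreased. Choose $\delta_0\le1$ with $\delta_0n\le m$. Put $\gamma=\delta_0/8$ and $\delta=\delta_0/2$, and take the corresponding $\varepsilon$, with $\varepsilon n<m$. The empty matching is then not $\varepsilon$-stable, since every applicant blocks it.

\begin{proof}[of Theorem~\ref{thm:hard}]
First let the algorithm be deterministic. Let $k\le\delta_0n/2$, and let $T$ be the power of 2 with $\delta_0n/4<kT\le\delta_0n/2$. The instances $G_t=I_n^{(kt)}$, for $t\ge0$, form a stationary reversible Markov chain with $G_0=I_n$. Let $M_t$ be the output on $G_t$. Let $\mathcal E_t$ be the event that $M_0,\dots,M_t$ are all $\varepsilon$-stable and that consecutive ones are within distance $\delta n$.

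We claim that $\Pr[\mathcal E_T]\le e^{-c_3n}$ for a constant $c_3>0$ that does not depend on $k$ or on the algorithm. Condition on which applicants are picked for redrawing. Each pair $(G_0,G_t)$ then has the form $(I[B_1],I[B_2])$. So w.e.h.p.\ the conclusion of Theorem~\ref{thm:gap} holds for all $t\le T$. If $\mathcal E_T$ also holds, then induction and $\gamma+\delta\le\delta_0$ give $\dist(M_0,M_t)\le\gamma n$ for all $t\le T$. On the other hand, each of the $kT\le m/2$ redraws replaces an original applicant with conditional probability at least $1/2$. So w.e.h.p.\ at least $kT/4$ original applicants are replaced, and $\dist(M_0,M_T)\ge kT/2>\gamma n$. This proves the claim.

Given $G_t$, the paths $(G_t,\dots,G_0)$ and $(G_t,\dots,G_{2t})$ are independent and identically distributed. Hence
\[
\Pr[\mathcal E_{2t}]=\E\big[\Pr[\mathcal E_t\mid G_0]^2\big]\ge\Pr[\mathcal E_t]^2.
\]
It follows that $\Pr[\mathcal E_1]\le\Pr[\mathcal E_T]^{1/T}\le e^{-c_3n/T}\le e^{-ck}$, where $c=\min\{2c_3/\delta_0,\ \delta_0/2\}$.

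Given the set of original applicants that are replaced and the records of the others, $G_0$ and $G_1$ are independent and identically distributed. By Jensen's inequality, $M_0$ and $M_1$ are both $\varepsilon$-stable with probability at least $s^2$. Subtracting $\Pr[\mathcal E_1]$ proves the first assertion. For a randomised algorithm, apply this to each seed and use Jensen's inequality again.

Finally, let $s$ be bounded away from 0 and take $k=\lceil c^{-1}\ln(2/s^2)\rceil$. The expected distance after $k$ redraws is at least $\delta ns^2/2$. By stationarity and the triangle inequality, it is at most $k$ times the sensitivity. \qed
\end{proof}

\subsection{Consequences for algorithms}

\begin{proof}[of Corollary~\ref{cor:hard}]
We keep $\varepsilon$, $\gamma$ and $\delta$ as above.

(i) For (a) and (b) it suffices to show that the sensitivity is $o(n)$. For (a) this follows from Lemma~\ref{lem:local} when $c$ is small.

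For (b), fix an applicant and run its probes on $I_n$. A redraw changes the answers only if the replaced applicant was probed, or applies to a probed hospital, or the new applicant applies to a probed hospital. By Lemma~\ref{lem:conc}(i), w.h.p.\ any $o(n)$ hospitals hold $o(n)$ slots. So each of the three events has probability $o(1)$, uniformly in the fixed applicant.

For (c), let $F$ have degree $D=o(n)$. Write $F=\sum_{|A|\le D}F_A$ for its orthogonal (Efron--Stein) decomposition over sets $A$ of applicants. Fix $k$, and let $F'$ be its value on $I_n^{(k)}$. Then
\[
\E\|F-F'\|_2^2=2\sum_A\Big(1-\big(1-|A|/m\big)^k\Big)\E\|F_A\|_2^2\le\frac{2kD}{m}\,\E\|F\|_2^2=o(n).
\]
If both outputs are $\varepsilon$-stable, then neither is empty, and their distance is at most $2k+9\|F-F'\|_2^2$. Theorem~\ref{thm:hard} and Markov's inequality give $s^2\le e^{-ck}+o(1)$. Since $k$ is arbitrary, $s=o(1)$.

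(ii) W.e.h.p.\ the conclusion of Theorem~\ref{thm:gap} holds for all $m+1$ initial segments $B_2$. Backward induction on $t$ then gives $\dist(M_T,M_t)\le\gamma n$ for all $t$. But $\dist(M_T,M_0)=m>\gamma n$.

(iii) Obtain $B_2$ by deleting a small fixed fraction $\nu$ of the applicants of each pattern. Proposition~\ref{prp:exist} applies to both $I[B_1]$ and $I[B_2]$, so w.h.p.\ they have matchings $M_1$ and $M_2$ with $o(n)$ blocking pairs. Apply Theorem~\ref{thm:gap} with a new value of $\gamma$ such that $\gamma n<|B_1\setminus B_2|$. It gives $\dist(M_1,M_2)>\delta_0n$. Now regard $M_2$ as a matching of $I_n$. It has at most $K^2\nu m+o(n)$ blocking pairs, and its distance from $M_1$ is at least $\delta_0n-\nu m-O(1)$. Take $\nu$ small. \qed
\end{proof}

\end{document}
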